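# THE SIZE OF SUMMARIES FOR THE COLOR-BALANCED SPANNING TREE PROBLEM

Claude

*Autonomous unpublished manuscript*

Let the edges of a connected graph on $n$ vertices be divided into $p$ categories (colors). For $p=2$, Berežný and Lacko showed that two integers determine which numbers of edges a spanning tree can take from the categories. We ask how many words of about $\log n$ bits must be stored for larger $p$, if the least imbalance of a spanning tree with respect to any prescribed numbers is to be recovered up to an error $(n-1)/s^2$.

For $28\le s\le p$ we show that the worst-case answer is $(2p/s)^{\Theta(s)}$, up to a constant factor. In particular, it is $2^{\Theta(\sqrt p\log p)}$ for the error $(n-1)/p$. The lower bound is unconditional and holds for randomized summaries.

*Keywords:* spanning tree, matroids, lower bounds, sketching, permutation programs

*AMS Subject Classification:* 05C05, 05C85, 68Q17, 90C27

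## 1. INTRODUCTION

Let $G=(V,E)$ be a connected loopless graph with $n=k+1\ge2$ vertices. Let every edge belong to one of the categories $S_1,\dots,S_p$, some of which may be empty. For a vector $x$ of $p$ nonnegative integers consider the problem

$$f_x(T)=\max_i\big(|T\cap S_i|-x_i\big)-\min_i\big(|T\cap S_i|-x_i\big)\longrightarrow\min \tag{1}$$

over the spanning trees $T$ of $G$. Denote its optimum by $\mathrm{opt}(x)$. Denote by $\rho(x)$ the largest size of a forest with at most $x_i$ edges in each $S_i$.

For $x=0$, problem (1) is the color-balanced spanning tree problem of Berežný and Lacko [5]. For general $x$ it is their problem after attaching $\max_jx_j-x_i$ pendant edges of each category $i$. Their procedure *Check* computes $\rho(x)$. If $\sum_ix_i=k$, then both $\rho(x)=k$ and $\mathrm{opt}(x)=0$ say that some spanning tree has exactly $x_i$ edges in each $S_i$. We call such a vector *feasible*.

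There are two kinds of results in [5]. The first are algorithms, with running time $O(|E|^2n^p)$ for constant $p$. These leave little room for lower bounds, since the problem is polynomial for arbitrary $p$ [11, 19]. The second is structural. For $p=2$, the sizes of the maximum forests of $S_1$ and $S_2$ determine all feasible vectors. Once these two numbers are stored, $\mathrm{opt}(x)$ and $\rho(x)$ can be found without the graph. For general $p$ the same is achieved by $2^p$ forest sizes, one for each union of categories. In this paper we determine how far this can be improved, even if approximate answers are accepted.

A *summary* of $G$ is a bit string from which a decoder estimates $\mathrm{opt}(x)$ or $\rho(x)$. The decoder receives the string, $n$, $p$ and $x$. It has unlimited time but no access to $G$. A summary *uses $w$ words* if, for every $n$, it has at most $w\lceil\log(n+1)\rceil$ bits on graphs with $n$ vertices. All logarithms are binary. In a *randomized* summary, the encoder and decoder share random bits, and each single estimate need only be accurate with probability $2/3$.

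Let $28\le s\le p$ be integers. Suppose we require either $\mathrm{opt}(x)$ within $k/s^2$, or $\rho(x)$ within $k/s$. In both cases we show that the least possible number $w$ of words satisfies

$$c_1\,(2p/s)^{s/224}\;\le\;w\;\le\;c_2\,(2p/s)^{13s} \tag{2}$$

with absolute constants $c_1,c_2>0$ (Sections 2, 3 and 5). The lower bound holds for randomized summaries of simple graphs. As $p\to\infty$, this gives the following sizes.

| Estimated value | Allowed error | Number of words |
|---|---|---|
| $\rho(x)$ | $\varepsilon k$, fixed $\varepsilon\le1/28$ | $p^{\Theta(1/\varepsilon)}$ |
| $\mathrm{opt}(x)$ | $\varepsilon k$, fixed $\varepsilon\le1/784$ | $p^{\Theta(1/\sqrt\varepsilon)}$ |
| $\mathrm{opt}(x)$ | $k/p$ | $2^{\Theta(\sqrt p\log p)}$ |
| $\mathrm{opt}(x)$ | $k/p^2$ | $2^{\Theta(p)}$ |

For every fixed $\eta>0$ we also construct graphs with polylogarithmically many categories on which the error $k/p$ requires $n^{1-\eta}$ bits (Section 4). Planar graphs and general matroids behave differently (Section 6).

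The closest earlier work concerns sketches of submodular functions on $p$ elements. Coverage functions have $(1+\varepsilon)$-approximate sketches of size polynomial in $p$ and $1/\varepsilon$ [1]. Rank functions of general matroids have no constant-factor sketches of polynomial size [2]. Our results place the forest sizes of unions of categories strictly between these classes. Streaming lower bounds for counting cycles and components [14, 21] allow arbitrary new edges to arrive, so they do not apply to our queries. The bounds for color faults in [17] concern exact connectivity. We know of no earlier lower bound, superpolynomial in $p$ and $1/\varepsilon$, for our questions on graphs with error $\varepsilon k$.

Several tools are borrowed. Permutation programs come from Barrington [3]. That every Boolean function has such a program of linear length on a large set is due to Potechin [18], and Cook and Mertz [7] reduced the size of the set. Section 3 combines this idea with the matching vectors of [4, 12] and their decoding by Efremenko [10]. Matching vectors have also been used in catalytic computation [13]. Section 4 uses interpolation along a line, as in [8]. The sampling in Section 5 starts from the component counting of Chazelle, Rubinfeld and Trevisan [6].

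## 2. GRAPHS BUILT FROM PERMUTATIONS

We want to store many independent bits in one graph so that each bit has a large effect on some value $\mathrm{opt}(x)$. Giving each bit its own part of the graph would make the effect too small. Instead, every bit will be encoded in a system of cycles covering all vertices.

Let $\Gamma$ be an alphabet of size $q$ and let $\Omega$ be a finite set. A *program* with inputs $a\in\Gamma^t$ consists of an even number of *passes*. Each pass has $t$ steps, which read $a_1,\dots,a_t$ in this order. If step $j$ reads the symbol $\alpha$, it applies a permutation $\pi_{j,\alpha}$ of $\Omega$. The total number $L$ of steps is the *length* of the program.

We write $\pi_a$ for the composition of the $L$ permutations applied on input $a$. A permutation that does not depend on the input can be merged into a neighboring step, so it adds nothing to the length.

Let $\ell\ge2$. The program *represents* a function $\varphi:\Gamma^t\to\{0,1\}$ *with period $\ell$* if

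- $\pi_a$ is the identity whenever $\varphi(a)=0$;
- every cycle of $\pi_a$ has length $\ell$ whenever $\varphi(a)=1$.

**Lemma 2.1.** Suppose every $\varphi:\Gamma^t\to\{0,1\}$ is represented with period $\ell$ by a program of length $L\ge4$ on $\Omega$. Let

$$p\ge Lq+1,\qquad n=Lq|\Omega|,\qquad \Delta=\Big(1-\frac1\ell\Big)\frac nL .$$

Consider a randomized summary of simple graphs with $n$ vertices and $p$ categories. If it estimates $\rho(x)$ with error less than $\Delta/2$, or $\mathrm{opt}(x)$ with error less than $\Delta/(2L)$, then it has at least $q^t/13$ bits.

*Proof.* Fix $\varphi$ and its program. Identify $\Gamma$ with $\mathbb Z_q$ and replace $\Omega$ by $\Omega'=\Omega\times\mathbb Z_q$. Steps of odd passes add the symbol read to the new coordinate, and steps of even passes subtract it. The new program still represents $\varphi$. Moreover, for fixed $j$ and $\omega\in\Omega'$, the images $\pi_{j,\alpha}(\omega)$ are now distinct. Put $N=|\Omega'|$.

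Let $G_\varphi$ have the vertex set $\mathbb Z_L\times\Omega'$. For $1\le j\le L$ and $\alpha\in\Gamma$, introduce the category

$$S_{j,\alpha}=\big\{\{(j-1,\omega),\,(j,\pi_{j,\alpha}(\omega))\}:\ \omega\in\Omega'\big\}.$$

It is a perfect matching between two consecutive layers. One more category $S_*$ is a path whose vertex set is the layer $\{0\}\times\Omega'$. The remaining categories are empty. The graph is simple and connected.

An input $a$ selects one category for each step, namely the one indexed by the symbol read there. Let $A$ be this set of $L$ categories. Their union consists of disjoint cycles covering all vertices, one for each cycle of $\pi_a$. Let $x^a$ have the following entries:

- $N$ for the first $L-1$ categories of $A$;
- $N-N/\ell$ for the last category of $A$;
- $N/\ell-1$ for $S_*$;
- $0$ for all other categories.

The entries sum to $k$, and $x^a$ does not depend on $\varphi$.

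If $\varphi(a)=1$, the categories of $A$ form $N/\ell$ cycles. Delete one edge of the last category from each cycle. Each resulting path meets layer $0$, so $N/\ell-1$ edges of $S_*$ join the paths into a spanning tree. Thus $x^a$ is feasible, and

$$\rho(x^a)=k,\qquad \mathrm{opt}(x^a)=0 .$$

If $\varphi(a)=0$, the categories of $A$ form $N$ cycles. A forest takes at most $n-N$ edges from them, whereas their entries in $x^a$ sum to $n-N+\Delta$. For any spanning tree, one of the $L$ corresponding differences in (1) is therefore at most $-\Delta/L$. The largest difference is nonnegative, because all $p$ differences sum to zero. Hence

$$\rho(x^a)\le k-\Delta,\qquad \mathrm{opt}(x^a)\ge\Delta/L .$$

It follows that the summary $Y$ of $G_\varphi$ reveals any chosen bit $\varphi(a)$ with probability at least $2/3$.

Now choose $\varphi$ uniformly at random. Let $B$ be the length of $Y$, let $Z$ be the shared random bits, and let $H_2$ be the binary entropy function. Subadditivity of entropy and Fano's inequality give

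$$B\ge I(\varphi;Y\mid Z)\ge q^t-\sum_aH\big(\varphi(a)\mid Y,Z\big)\ge\big(1-H_2(1/3)\big)q^t>q^t/13 .\qquad\square$$

## 3. A LOWER BOUND IN TERMS OF THE NUMBER OF CATEGORIES

To obtain (2) we need a constant number of passes. We also need $\log|\Omega|$ to be much smaller than $q^t$, since otherwise a few words could hold the whole function $\varphi$. The following polynomials of Barrington, Beigel and Rudich [4] let us meet both requirements. We include the proof.

**Lemma 3.1.** Let $h\ge1$ and $a'\in\{0,1\}^h$. There is a multilinear polynomial over $\mathbb Z_6$, of degree at most $3\sqrt h$, whose only zero in $\{0,1\}^h$ is $a'$.

*Proof.* The Hamming distance of $\xi\in\{0,1\}^h$ from $a'$ is $d=\sum_jy_j$, where $y_j$ is $\xi_j$ or $1-\xi_j$. Thus $\binom dm$ is the $m$th elementary symmetric polynomial in the $y_j$, and it has degree at most $m$ in $\xi$.

For $\nu\in\{2,3\}$, let $\nu^{e_\nu}$ be the least power of $\nu$ exceeding $\sqrt h$, and put

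$$Q_\nu=1-\prod_{i=0}^{e_\nu-1}\bigg(1-\binom d{\nu^i}^{\nu-1}\bigg).$$

Its degree is at most $\nu^{e_\nu}-1\le3\sqrt h$. By Lucas' theorem, $\binom d{\nu^i}$ is congruent modulo $\nu$ to the $i$th digit of $d$ in base $\nu$. So $Q_\nu\equiv0\pmod\nu$ exactly when $\nu^{e_\nu}$ divides $d$.

Consequently $3Q_2+2Q_3$ vanishes modulo $6$ exactly when $2^{e_2}3^{e_3}$ divides $d$. This product exceeds $h$, so the condition means $d=0$. Replacing each $\xi_j^2$ by $\xi_j$ repeatedly makes the polynomial multilinear. □

**Lemma 3.2.** Let $t,b\ge1$, $\Gamma=\{0,1\}^b$ and $h=tb$. There is a set $\Omega$ with $\log|\Omega|=O\big((h+1)^{3\sqrt h}\big)$ on which every $\varphi:\Gamma^t\to\{0,1\}$ is represented with period $7$ by a program of length $12t$.

*Proof.* Let $R$ be the quotient of $\mathbb Z_6[X_1,\dots,X_h]$ by the ideal generated by the squares $X_j^2$ and all monomials of degree greater than $3\sqrt h$. It is a free $\mathbb Z_6$-module with the basis $X_J=\prod_{j\in J}X_j$, $|J|\le3\sqrt h$. The basis has at most $(h+1)^{3\sqrt h}$ elements. Put $\Omega=R\times\mathbb F_7$ and write its elements as $(u,z)$.

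For an input $a$ with bits $\xi_1,\dots,\xi_h$, let

$$g(a)=\prod_{j=1}^h(1+\xi_jX_j)=\sum_{|J|\le3\sqrt h}\Big(\prod_{j\in J}\xi_j\Big)X_J .$$

Each factor is invertible in $R$, with inverse $1-\xi_jX_j$. One pass can therefore multiply $u$ by $g(a)$ or by $g(a)^{-1}$, each step handling the $b$ factors of its symbol. Two passes, with the fixed permutation $u\mapsto u+1$ between them, perform the translation

$$u\longmapsto g(a)\big(g(a)^{-1}u+1\big)=u+g(a). \tag{3}$$

For every input $a'$ define a linear map $\lambda_{a'}:R\to\mathbb Z_6$. It sends $X_J$ to the coefficient of $\prod_{j\in J}\xi_j$ in the polynomial of Lemma 3.1. Then

$$\lambda_{a'}(g(a))=0\quad\Longleftrightarrow\quad a=a'. \tag{4}$$

The element $\gamma=3$ has multiplicative order $6$ in $\mathbb F_7$. Define $\Phi:R\to\mathbb F_7$ by

$$\Phi(u)=\sum_{a'}\varphi(a')\,\gamma^{\lambda_{a'}(u)} .$$

The program has six rounds. Each round applies the fixed permutation $(u,z)\mapsto(u,z+\Phi(u))$ and then the translation (3). This takes twelve passes in total.

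At the end $u$ has its original value, since $6g(a)=0$. The coordinate $z$ has increased by

$$\sum_{i=0}^5\Phi\big(u+i\,g(a)\big)=\sum_{a'}\varphi(a')\gamma^{\lambda_{a'}(u)}\sum_{i=0}^5\gamma^{\,i\lambda_{a'}(g(a))}=6\,\varphi(a)\,\gamma^{\lambda_a(u)} .$$

Here the inner geometric sum vanishes for $a'\ne a$ by (4). If $\varphi(a)=0$, then $\pi_a$ is the identity. If $\varphi(a)=1$, then $\pi_a$ is a nonzero translation on each set $\{u\}\times\mathbb F_7$, so all its cycles have length $7$. □

We can now prove the lower bound in (2).

**Theorem 3.3.** Let $28\le s\le p$ be integers and put $h=\lfloor s/28\rfloor\cdot\lfloor\log(2p/s)\rfloor$. Consider a randomized summary of simple graphs with $p$ categories that estimates $\mathrm{opt}(x)$ within $k/s^2$, or $\rho(x)$ within $k/s$. For some $n$ with $\log n=O\big((h+1)^{3\sqrt h}\big)$, it has at least $2^h/13$ bits on graphs with $n$ vertices. Consequently it uses $\Omega\big((2p/s)^{s/224}\big)$ words.

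*Proof.* Apply Lemma 3.2 with $t=\lfloor s/28\rfloor$ and $b=\lfloor\log(2p/s)\rfloor$. In Lemma 2.1 we then have $q=2^b$, $L=12t$ and $\ell=7$, and $n=Lq|\Omega|$ satisfies the stated bound. There are enough categories, because

$$Lq+1\le12\cdot\frac s{28}\cdot\frac{2p}s+1=\frac{6p}7+1\le p .$$

The allowed errors are small enough, because

$$\frac\Delta2=\frac n{28t}>\frac ks,\qquad \frac\Delta{2L}=\frac n{336t^2}>\frac k{s^2}.$$

So the summary has at least $q^t/13=2^h/13$ bits.

Since $(h+1)^{3\sqrt h}=O(2^{h/2})$, the number of words is $\Omega(2^{h/2})$. Finally, $\lfloor y\rfloor\ge y/2$ for $y\ge1$, and hence $h\ge(s/112)\log(2p/s)$. □

**Remark 3.1.** The proof only asks the decoder to distinguish feasible vectors from vectors far from feasible. For fixed $s$ and $p\to\infty$, the graphs have $\log n=p^{o(1)}$. Thus allowing any fixed power of $\log n$ in the size of the summary does not avoid the bound $p^{\Omega(s)}$.

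## 4. A LOWER BOUND IN TERMS OF THE NUMBER OF VERTICES

The graphs of Section 3 are much larger than the information stored in them. One can always keep a maximum forest of each category, which takes $O(pn\log n)$ bits and gives exact answers (see Lemma 5.1). Using more passes, we show that this can be nearly optimal.

**Theorem 4.1.** Fix $\eta>0$ and put $c=\lceil1/\eta\rceil$. For infinitely many $n$ there is $p\le(\log n)^{2c+4}$ with the following property. Every randomized summary that estimates $\mathrm{opt}(x)$ within $k/p$ on simple graphs with $n$ vertices and $p$ categories has at least $n^{1-\eta}$ bits.

*Proof.* Let $t$ be large, put $q=t^c$, and choose a prime $\ell$ with $tq<\ell\le2tq$. Let $\Gamma=\{0,\dots,q-1\}\subseteq\mathbb F_\ell$ and $\Omega=\mathbb F_\ell^t\times\mathbb F_\ell$. Let $\gamma$ generate the multiplicative group of $\mathbb F_\ell$. By interpolation, every $\varphi:\Gamma^t\to\{0,1\}$ extends to a polynomial $\Phi$ on $\mathbb F_\ell^t$ of total degree at most $t(q-1)\le\ell-2$.

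The program has $\ell-1$ rounds, each consisting of the assignments

$$u:=u+a,\qquad z:=z+\Phi(u),\qquad u:=u-a,\qquad u:=\gamma u .$$

The first and third take one pass each, and the others are fixed permutations. Hence $L=2t(\ell-1)$. At the end $u$ is restored and $z$ has increased by

$$\sum_{\mu\in\mathbb F_\ell\setminus\{0\}}\Phi(a+\mu u)=-\Phi(a)=-\varphi(a),$$

because a polynomial in $\mu$ of degree at most $\ell-2$ sums to zero over $\mathbb F_\ell$. So $\varphi$ is represented with period $\ell$.

Take $p=4L^2\ge Lq+1$. Then $\Delta/(2L)\ge n/(4L^2)>k/p$, and Lemma 2.1 gives a lower bound of $t^{ct}/13$ bits. As $t\to\infty$,

$$\log n=\log\big(Lq\ell^{t+1}\big)=(1+o(1))(c+1)\,t\log t .$$

The lower bound is therefore $n^{c/(c+1)-o(1)}$, which exceeds $n^{1-\eta}$ for large $t$. For large $t$ we also have $p\le64t^{2c+4}\le(\log n)^{2c+4}$. □

## 5. A MATCHING UPPER BOUND

Let $P=\{1,\dots,p\}$. For $A\subseteq P$ put $S_A=\bigcup_{i\in A}S_i$ and $x(A)=\sum_{i\in A}x_i$. Let $r(A)$ be the size of a maximum forest in $S_A$. Edmonds' matroid intersection theorem [9], applied to the graphic and partition matroids, gives

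$$\rho(x)=\min_{A\subseteq P}\big(r(A)+x(P\setminus A)\big). \tag{5}$$

The next formula is a form of known results [11, 20]. We prove it by the edge exchange used in [5].

**Lemma 5.1.** We have $\mathrm{opt}(x)=\lceil\beta\rceil-\lfloor\alpha\rfloor$, where

$$\alpha=\min_{A\ne\emptyset}\frac{r(A)-x(A)}{|A|},\qquad \beta=\max_{A\ne\emptyset}\frac{k-r(P\setminus A)-x(A)}{|A|}.$$

*Proof.* A spanning tree has between $k-r(P\setminus A)$ and $r(A)$ edges in $S_A$. Its smallest difference in (1) is therefore at most $\lfloor\alpha\rfloor$, and its largest is at least $\lceil\beta\rceil$.

Conversely, put $l_i=\max\{0,x_i+\lfloor\alpha\rfloor\}$ and $u_i=x_i+\lceil\beta\rceil$. The choice $A=\{i\}$ shows $u_i\ge0$, and $A=P$ shows $\alpha\le\beta$. Thus $l\le u$.

The definition of $\alpha$, applied to $\{i\in A:l_i>0\}$, gives $l(A)\le r(A)$ for every $A$. By (5), some forest $F$ has exactly $l_i$ edges in each $S_i$. The definition of $\beta$ gives $r(A)+u(P\setminus A)\ge k$ for every $A$. By (5), some spanning tree has at most $u_i$ edges in each $S_i$. Among these trees choose $T$ with $|T\cap F|$ maximum.

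Suppose $|T\cap S_i|<l_i$. Add to $T$ an edge of $(F\cap S_i)\setminus T$, and delete from the resulting cycle an edge outside $F$. All upper bounds still hold and $|T\cap F|$ increases, a contradiction. Hence all differences of $T$ lie between $\lfloor\alpha\rfloor$ and $\lceil\beta\rceil$. □

In Lemma 5.1, an error in a forest size is divided by $|A|$. We will therefore store exact values for small sets $A$ and use sampling for the others.

Fix an integer $s$ with $1\le s\le p$ and put $\sigma=8s$. Let $V_i$ be the set of endpoints of the edges of $S_i$. Let $\kappa_v(A)$ be the minimum of $\sigma$ and the number of vertices in the component of $v$ in $(V,S_A)$.

**Algorithm Summary($s$)**

```
Input :   Graph G, categories S_1, ..., S_p.
Output :  A summary of G.
K0 :      if k < 2s² then store a maximum forest of each S_i, STOP
K1 :      store r(A) and r(P \ A) for all A with |A| < s
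K2 :      store |V_1|, ..., |V_p|
K3 :      repeat M = 4p³σ² times, independently
          begin
K4 :        choose a nonempty category S_i uniformly at random,
            and then a vertex v of V_i uniformly at random
K5 :        store κ_v(A) for all A with |A| < σ
          end
```

**Lemma 5.2.** With positive probability, the data of steps K2–K5 yield estimates $\tilde r(A)$ such that $|\tilde r(A)-r(A)|\le r(A)/(4s)$ for all $A\subseteq P$.

*Proof.* The component of $v$ in $(V,S_A)$ contains a tree through $v$ with $\kappa_v(A)$ vertices. This tree uses fewer than $\sigma$ categories. Hence

$$\kappa_v(A)=\max\{\kappa_v(A'):\ A'\subseteq A,\ |A'|<\sigma\},$$

and the decoder knows $\kappa_v(A)$ for every $A$ and every sampled $v$. It can also compute the probability $\theta_v$ that step K4 chooses $v$, since $v\in V_i$ exactly when $\kappa_v(\{i\})\ge2$. Let $\tilde r(A)$ be the average over the sample of

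$$Y_v=\frac1{\theta_v}\Big(1-\frac1{\kappa_v(A)}\Big).$$

If $r(A)=0$, this estimate is exact. Assume $r(A)>0$.

The expectation of $Y_v$ is $\sum_{v\in V}(1-1/\kappa_v(A))$. A component with $m$ vertices contributes $m-1$ to this sum if $m\le\sigma$, and $m(1-1/\sigma)$ otherwise. The expectation therefore lies between $(1-1/\sigma)r(A)$ and $r(A)$.

If $Y_v\ne0$, then $v\in V_i$ for some $i\in A$. In that case $1/\theta_v\le p|V_i|\le2p\,r(A)$. Thus $0\le Y_v\le2p\,r(A)$. By Hoeffding's inequality, the average differs from its expectation by more than $r(A)/\sigma$ with probability at most

$$2\exp\big(-M/(2p^2\sigma^2)\big)=2e^{-2p}.$$

Since $2^p\cdot2e^{-2p}<1$, with positive probability this happens for no $A$. The total error is then at most $2r(A)/\sigma=r(A)/(4s)$. □

**Theorem 5.3.** For integers $1\le s\le p$, every graph with $p$ categories has a summary of $O\big((2p/s)^{13s}\big)$ words which, simultaneously for all $x$, gives $\mathrm{opt}(x)$ within $k/s^2$ and $\rho(x)$ within $\rho(x)/(4s)$.

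*Proof.* If step K0 applies, the stored forests take $O(ps^2)$ words and determine $r$ exactly. Both answers are then exact.

Otherwise fix a sample satisfying Lemma 5.2. Substituting $\tilde r$ into (5) changes every term by a factor between $1-1/(4s)$ and $1+1/(4s)$. The same is therefore true of the minimum.

In Lemma 5.1 use the exact values from step K1 when $|A|<s$, and use $\tilde r$ when $|A|\ge s$. This gives estimates $\tilde\alpha$ and $\tilde\beta$, each with error at most $k/(4s^2)$. Since $\beta-\alpha\le\mathrm{opt}(x)\le\beta-\alpha+2$ and $k\ge2s^2$,

$$\big|\tilde\beta-\tilde\alpha+1-\mathrm{opt}(x)\big|\le\frac k{2s^2}+1\le\frac k{s^2}. \tag{6}$$

It remains to count the words. The number $W$ of sets with $|A|<8s$ is at most $(ep/(8s))^{8s}$ if $8s\le p$, and at most $2^p$ otherwise. In both cases $W\le(2p/s)^{8s}$. Moreover $M\le256p^5$, and $(2p/s)^s\ge(2p/s)\,2^{s-1}\ge p$. Every stored number fits in one word, so the summary has at most $(M+2)W+p=O\big((2p/s)^{13s}\big)$ words. □

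Theorems 3.3 and 5.3 prove (2). We have not determined the best constant in its exponent. The decoder above examines all $2^p$ sets, and we make no claim about optimal decoding time.

## 6. PLANAR GRAPHS AND GENERAL MATROIDS

The weighted version of the color-balanced problem is NP-complete already on outerplanar graphs (see [5]). In contrast, our lower bound fails for planar graphs.

**Lemma 6.1.** For planar $G$ and any integer $s\ge1$, a summary of $O(p^2s^{12})$ words gives both $\mathrm{opt}(x)$ and $\rho(x)$ within $k/s^2$ for all $x$.

*Proof.* By step K0 we may assume $k\ge2s^2$. Put $\tau=16s^2$. By the separator theorem of Lipton and Tarjan [16], there is a set $Z$ of at most $n/\tau$ vertices such that every component of $G-Z$ has $O(\tau^2)$ vertices.

Let $C$ be the component of $v$ in $(V,S_A)$. Put $\psi_v(A)=1/|C|$ if $C$ avoids $Z$, and $\psi_v(A)=0$ otherwise. Then $\sum_v\psi_v(A)$ counts the components avoiding $Z$, so it is within $n/\tau$ of $n-r(A)$.

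The function $\psi_v$ can be stored in $O(p\tau^4)$ bits. It is zero for $v\in Z$. For other $v$, take the component of $v$ in $G-Z$ and record the categories joining each pair of its vertices, and those joining each of its vertices to $Z$.

By Hoeffding's inequality and the union bound, some sample of $p\tau^2$ uniformly chosen vertices estimates all the sums $\sum_v\psi_v(A)$ within $n/\tau$. Thus $O(p^2\tau^6)$ bits give every $r(A)$ within $2n/\tau\le k/(4s^2)$. Now use (5) and (6). □

**Remark 6.1.** The matroid intersection method of [5] applies to the bases of any matroid, but Theorem 5.3 does not. Let $4\le s^2\le p$ and $k=s^2-1$, and let each element of $P$ form its own category. Some residue modulo $p$ is the sum of at least $\binom pk/p$ different $k$-subsets of $P$. No two of them differ by a single exchange. Hence any subfamily of them is the family of dependent $k$-sets of a matroid of rank $k$, as in Knuth's construction [15]. At the characteristic vector of one of these sets, the optimum is $0$ if the set is a base and $2$ otherwise. An error $k/s^2<1$ thus requires $\Omega\big(\binom pk/p\big)$ bits. For fixed $s$ this is $\Omega(p^{s^2-2})$, whereas graphs need only $p^{O(s)}$ words.

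Finally, the assumption that $G$ is connected can be dropped. In a disconnected graph, choose one vertex from each component and identify these vertices. The edge sets of forests stay the same. All results therefore apply to spanning forests, with $k$ denoting their common size.

## REFERENCES

[1] A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan, and T. Roughgarden: Sketching valuation functions. In: Proc. SODA 2012, pp. 1025–1035.

[2] M.-F. Balcan and N. J. A. Harvey: Submodular functions: learnability, structure, and optimization. SIAM J. Comput. *47* (2018), 703–754.

[3] D. A. Barrington: Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. J. Comput. System Sci. *38* (1989), 150–164.

[4] D. A. M. Barrington, R. Beigel, and S. Rudich: Representing Boolean functions as polynomials modulo composite numbers. Comput. Complexity *4* (1994), 367–382.

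[5] Š. Berežný and V. Lacko: The color-balanced spanning tree problem. Kybernetika *41* (2005), 539–546.

[6] B. Chazelle, R. Rubinfeld, and L. Trevisan: Approximating the minimum spanning tree weight in sublinear time. SIAM J. Comput. *34* (2005), 1370–1379.

[7] J. Cook and I. Mertz: Trading time and space in catalytic branching programs. In: Proc. CCC 2022.

[8] J. Cook and I. Mertz: Tree evaluation is in space $O(\log n\cdot\log\log n)$. In: Proc. STOC 2024.

[9] J. Edmonds: Submodular functions, matroids, and certain polyhedra. In: Combinatorial Structures and Their Applications, Gordon and Breach, New York 1970, pp. 69–87.

[10] K. Efremenko: 3-query locally decodable codes of subexponential length. SIAM J. Comput. *41* (2012), 1694–1703.

[11] A. Frank and K. Murota: Decreasing minimization on M-convex sets: algorithms and applications. Math. Program. *195* (2022), 1027–1068.

[12] V. Grolmusz: Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs. Combinatorica *20* (2000), 71–86.

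[13] A. Henzinger, E. Pyne, and S. Ragavan: Catalytic tree evaluation from matching vectors. Preprint, 2026.

[14] Z. Huang and P. Peng: Dynamic graph stream algorithms in $o(n)$ space. Algorithmica *81* (2019), 1965–1987.

[15] D. E. Knuth: The asymptotic number of geometries. J. Combin. Theory Ser. A *16* (1974), 398–400.

[16] R. J. Lipton and R. E. Tarjan: Applications of a planar separator theorem. SIAM J. Comput. *9* (1980), 615–627.

[17] A. Petruschka, S. Sapir, and E. Tzalik: Connectivity labeling in faulty colored graphs. arXiv:2402.12144, 2024.

[18] A. Potechin: A note on amortized branching program complexity. In: Proc. CCC 2017.

[19] F. Rendl and M. Leclerc: A multiply constrained matroid optimization problem. Discrete Math. *73* (1989), 207–212.

[20] K. Suzuki: $(g,f)$-chromatic spanning trees and forests. arXiv:1809.10355, 2018.

[21] E. Verbin and W. Yu: The streaming complexity of cycle counting, sorting by reversals, and other problems. In: Proc. SODA 2011, pp. 11–25.
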